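# Controlled Random Reshuffling beyond full-batch rates: linear convergence and tight epoch complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled method for minimizing an average of $P$ smooth functions runs unmodified epochs of Random Reshuffling (RR) and acts only between them, by choosing the next starting point and stepsize. We determine how fast such methods can be. If the average has a Lipschitz Hessian, one ordinary RR epoch, started at a suitably displaced point, acts as an inexact solver for a regularized Newton system. This yields a controlled method with the complexity of accelerated full-batch methods, except that the gradient Lipschitz constant is replaced by a quantity that tends to zero as $P$ grows. Under the Polyak–Łojasiewicz condition it converges linearly, with RR stepsizes bounded away from zero and no control variates. For components with Lipschitz Hessians and large $P$, we prove lower bounds that match up to logarithms, for all zero-respecting controllers working in finite precision. With Lipschitz gradients alone, no zero-respecting controller improves on gradient descent at high accuracy, even in exact arithmetic.

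## 1 Introduction

This paper is about the finite-sum problem

$$\min_{w\in\mathbb R^n} f(w)=\frac1P\sum_{p=1}^P f_p(w),\tag{1}$$

whose components are smooth and possibly non-convex. For large $P$, the usual approach is to sweep through the components and take one gradient step on each. A sweep is called an epoch. The Incremental Gradient (IG) method keeps the order fixed, whereas Random Reshuffling (RR) draws a new one for every epoch.

On its own, RR is slow at high accuracy. The standard bound for reaching $\|\nabla f\|\le\varepsilon$ is $O(\varepsilon^{-3})$ epochs [3]. Even on strongly convex problems, the best constant stepsize gives only polynomial decay of the error [4]. Recent work allows much larger stepsizes in the convex case [5], but the rates remain sublinear.

Seccia, Coppola, Liuzzi and Palagi [1] proposed to leave the epoch untouched and supervise it from outside. Their Controlled mini-batch Algorithm (CMA) accepts, rejects or extrapolates the result of each epoch and adapts the stepsize. Under coercivity and Lipschitz smoothness they proved that a stationary limit point exists, with stepsizes tending to zero. In their experiments, control outperformed both IG and full-batch L-BFGS. Related outer mechanisms include running-loss tests [2], a second stepsize [6] and momentum between epochs [7]. At high accuracy, the guarantees we know for such schemes are at best those of a full-batch method. In the related federated setting, a fixed local update rule improves conditioning only at the price of a bias [8].

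Full-batch rates are beaten by variance reduction [9], which changes the inner step. Suppose that gradients are $L$-Lipschitz, Hessians are $\rho$-Lipschitz and the initial gap is $\Delta$. Full-batch methods then need $\Omega(\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4})$ passes over the data [10, 11]. For small $\varepsilon$, variance reduction replaces $L$ by $L/\sqrt P$ in this bound [12], which is optimal under averaged smoothness [13].

This leaves open the question behind [1]. Can outer control alone make plain epochs provably faster than every full-batch method, and by how much?

## 2 Assumptions and summary of contributions

The first two assumptions are those of [1].

**Assumption 1.** The function $f$ is coercive.

**Assumption 2.** Every $\nabla f_p$ is $L$-Lipschitz.

Our algorithm needs one of the next two. The second implies the first.

**Assumption 3.** The Hessian $\nabla^2f$ is $\rho$-Lipschitz, with $\rho>0$.

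**Assumption 4.** Every $\nabla^2f_p$ is $\rho$-Lipschitz, with $\rho>0$.

Let $w^0$ be the initial point, $f^*=\min f$, $\Delta=f(w^0)-f^*$ and $\mathcal L=\{f\le f(w^0)\}$. Put $\xi_p=\nabla f_p-\nabla f$, and let $\sigma^2$ bound $\frac1P\sum_p\|\xi_p\|^2$ on $\mathcal L$. Such a bound exists by compactness, so no growth condition is imposed. The Polyak–Łojasiewicz (PL) condition with constant $\mu>0$ means that $\|\nabla f\|^2\ge2\mu(f-f^*)$ on $\mathcal L$. The symbol $\tilde O$ hides polylogarithmic factors.

The central quantity is

$$\lambda_P=\begin{cases}(L+\sqrt{\rho\sigma})\,P^{-1/5}&\text{under Assumption 3},\\[2pt] L\sqrt{\log(2n)/P}+\sqrt{\rho\sigma}\,P^{-1/4}&\text{under Assumption 4}.\end{cases}\tag{2}$$

We prove three results.

1. **Control beats full-batch methods** (Theorem 6). For small $\varepsilon$, a controlled method storing $O(1)$ vectors reaches $\|\nabla f\|\le\varepsilon$ in $\tilde O(\Delta\lambda_P^{1/2}\rho^{1/4}\varepsilon^{-7/4})$ expected epochs. Under the PL condition it converges linearly, at $\tilde O(\sqrt{1+\lambda_P/\mu})$ epochs per digit. Once $P$ is large enough that $\lambda_P\le\mu$, the condition number enters this rate only through logarithms.

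2. **These rates are optimal** (Theorem 8(ii), (iii)). Under Assumption 4, with $L,\rho,\sigma$ fixed and $P$ large, no zero-respecting controller working in finite precision improves them by more than logarithmic factors, even if it chooses the permutations.

3. **Lipschitz smoothness alone gives no gain** (Theorem 8(i)). Under Assumptions 1 and 2, for $\varepsilon\lesssim\sigma/\sqrt P$, every zero-respecting controller needs $\Omega(L\Delta\varepsilon^{-2})$ epochs. This is the cost of gradient descent.

Under Assumption 4, control therefore matches the variance-reduced bound of [12], up to logarithms, when $\rho\sigma\lesssim L^2/\sqrt P$. It is provably slower when $\rho\sigma$ is much larger.

Unlike CMA, our method takes $L,\rho,\sigma$ as inputs, and also $\mu$ for the linear rate. It alternates RR epochs with epochs of stepsize zero, which compute full gradients. All of these epochs are counted.

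The main idea is to amplify the signal instead of reducing the noise. However small the current residual is, we rescale it to a fixed length, displace the starting point by it, run RR, and scale the response back. The noise is scaled back as well.

This is iterative refinement [14] with RR as the low-accuracy solver. We use the link between discounted averaging and ridge regularization found by Neu and Rosasco [15], and we linearize the stochastic trajectory as in [16]. The outer loop combines known tools: gradient-regularized Newton steps [17], accelerated proximal iterations [18], and monitoring for negative curvature [19, 20].

Section 3 defines controlled methods and analyzes one epoch. Section 4 presents the algorithm and its convergence. Section 5 contains the lower bounds, and Section 6 concludes. One probabilistic estimate is proved in the Appendix.

## 3 A framework for controlled methods and basic properties of an epoch

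Gradients are computed through a fixed measurable rounding map $\mathsf R$ with $\|\mathsf R(v)-v\|\le\delta$. Exact arithmetic is the case $\delta=0$.

> **Algorithm 1: Inner_Cycle$(\tilde w_0,\zeta)$**
> 1. Take a permutation $h_1,\dots,h_P$ of $\{1,\dots,P\}$.
> 2. For $t=1,\dots,P$, set $\tilde w_t=\tilde w_{t-1}-\zeta\,\mathsf R(\nabla f_{h_t}(\tilde w_{t-1}))$.

A *controlled method* obtains derivatives only by calling Algorithm 1 with some $\tilde w_0$ and $\zeta\ge0$. It may observe everything computed in the cycle, but it cannot alter the steps. Each call costs one epoch, even if it is abandoned early. Values of $f$ are free. Averaging the gradients of a call with $\zeta=0$ gives a vector $\tilde g(\tilde w_0)$ within $\delta$ of $\nabla f(\tilde w_0)$.

In Sections 3 and 4, Assumptions 1–3 hold, $P\ge128$, and the permutations are independent and uniform. We set $m=\lfloor P^{4/5}\rfloor$ in the first case of (2) and $m=\lfloor P/2\rfloor$ in the second. In both cases,

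$$48\le m\le P/2,\qquad L/m\le\lambda_P.$$

The absolute constants $c_*>0$ and $C_*\ge48$ are fixed in the Appendix. Fix $w\in\mathcal L$, write $H=\nabla^2f(w)$, and let $\nu>0$ and $\lambda$ satisfy

$$\rho(\|\nabla f(w)\|+\delta)\le2\nu^2,\qquad\lambda=C_*(\nu+\lambda_P).\tag{3}$$

> **Algorithm 2: Probe$(b)$, for a unit vector $b$**
> 1. Set $r=c_*\lambda/\rho$, $\eta=6/(m\lambda)$ and $\theta=1-6/m$.
> 2. Run Inner_Cycle$(w+rb,\eta/\theta)$. Along it, form
> $$u_t=\theta^t\,\frac{\tilde w_t-w}{r},\qquad S_t=\eta\sum_{s<t}u_s,\qquad E_t=\eta\sum_{s<t}\|u_s\|^2.$$
> 3. Return $S_\tau$, where $\tau$ is the first $t$ with $\|u_t\|\le\frac12$ or $E_t\ge\frac3{2\lambda}$.

We have $1\le\tau\le m$, because each step before $\tau$ increases $E_t$ by more than $\eta/4$. Also $\eta(L+\lambda)\le6/C_*+6/m\le1/4$. Define

$$a_s=\mathsf R(\nabla f_{h_{s+1}}(\tilde w_s))-H(\tilde w_s-w),\qquad\Xi_t=\frac\eta r\sum_{s<t}\theta^sa_s.$$

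Since $\theta=1-\eta\lambda$, the inner step reads $u_{t+1}=u_t-\eta(H+\lambda I)u_t-\eta\theta^ta_t/r$. Summing gives

$$u_t=b-(H+\lambda I)S_t-\Xi_t.\tag{4}$$

The following estimate is proved in the Appendix.

**Lemma 1.** *With probability at least $1/2$, we have $\|\Xi_t\|\le1/16$ for every $t\le\tau$ such that $E_t<3/(2\lambda)$.*

We can now state the key property of an epoch. It requires no convexity.

**Proposition 2.** *With probability at least $1/2$, the output $S$ of Probe$(b)$ satisfies one of the following:*

$$\text{(A)}\quad\|(H+\lambda I)S-b\|\le\tfrac9{16},\qquad\qquad\text{(B)}\quad S^THS<-\tfrac\lambda2\|S\|^2.$$

*Proof.* Work on the event of Lemma 1. If $E_\tau<3/(2\lambda)$, then $\|u_\tau\|\le1/2$, and (4) gives (A).

Otherwise let $Q(S)=\frac12S^T(H+\lambda I)S-b^TS$. By (4), $\nabla Q(S_t)=-u_t-\Xi_t$. For $t<\tau$ we have $\|\Xi_t\|\le1/16\le\|u_t\|/8$, so

$$Q(S_{t+1})-Q(S_t)\le-\eta\|u_t\|^2\Big(1-\frac18-\frac{\eta(L+\lambda)}2\Big)\le-\frac34\eta\|u_t\|^2.$$

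Hence $Q(S_\tau)\le-\frac34E_\tau<-1/\lambda$. On the other hand, $b^TS\le\frac\lambda4\|S\|^2+\frac1\lambda$ gives

$$Q(S)\ge\tfrac12S^THS+\tfrac\lambda4\|S\|^2-\tfrac1\lambda.$$

Together these prove (B). ∎

## 4 A Newton-type controlled algorithm

### 4.1 Description of the method

The method has a parameter $\mu\ge0$. It is the PL constant when one is available, and zero otherwise. At the current point $w$, with $g=\tilde g(w)\ne0$, set

$$\nu=\max\{\sqrt{\rho\|g\|},\mu\},\quad\lambda=C_*(\nu+\lambda_P),\quad\gamma=\sqrt{\nu/\lambda},\quad K=2\sqrt{1+L/\nu},\quad\vartheta=\frac{\gamma^2}{384K}.\tag{5}$$

Hessian-vector products are replaced by finite differences, each costing one epoch:

$$\tilde H(v)=\frac{\tilde g(w+tv)-g}{t}\quad\text{with }t=\frac{\vartheta\nu}{2\rho\|v\|},\qquad\tilde H(0)=0.$$

A watchdog inspects every such product. If $v\ne0$ and $v^T\tilde H(v)\le-\frac\nu2\|v\|^2$, then $v$ *raises an alarm*, which interrupts the current outer iteration.

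The next procedure refines the answers of Probe and discards unsuccessful epochs.

> **Algorithm 3: Solve$(b)$**
> 1. Set $y=0$ and $c=b$.
> 2. While $\|c\|>\vartheta\|b\|/2$:
>    - set $S=\|c\|\,\text{Probe}(c/\|c\|)$ and $c'=c-\tilde H(S)-\lambda S$;
>    - if $\|c'\|\le\frac58\|c\|$, accept $S$ by setting $y\leftarrow y+S$ and $c\leftarrow c'$.
> 3. Return $y$.

The outer method uses Solve in an accelerated iteration for the system $(H+2\nu I)z=-g$.

> **Algorithm 4: Newton-type Controlled Reshuffling**
>
> For $k=0,1,\dots$:
> 1. Set $w=w^k$ and $g=\tilde g(w)$. If $\|g\|\le\varepsilon/2$, return $w$.
> 2. Compute (5). Set $\beta=(1-\gamma)/(1+\gamma)$ and $s_{-1}=s_0=0$.
> 3. For $j=0,1,\dots$:
>    - set $z_j=s_j+\beta(s_j-s_{j-1})$ and $c_j=g+\tilde H(z_j)+2\nu z_j$;
>    - if $\|c_j\|\le\nu\|z_j\|/4$, set $w^{k+1}=w+z_j$ and end iteration $k$;
>    - compute $\tilde H(c_j)$ for the watchdog, and set $s_{j+1}=z_j-\text{Solve}(c_j)$.
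> 4. If some $v$ raises an alarm during Step 3, let $w^{k+1}$ be whichever of $w\pm\frac{\nu}{2\rho}\frac v{\|v\|}$ has the smaller value of $f$.

### 4.2 Convergence analysis

In Lemmas 3–5 we fix an iteration with $w\in\mathcal L$ and

$$\delta\le\vartheta^2\|g\|/16.\tag{6}$$

Then (3) holds. Taylor's formula and $\rho\|g\|\le\nu^2$ give

$$\|\tilde H(v)-Hv\|\le\frac{\rho t}2\|v\|^2+\frac{2\delta}t\le\frac{\vartheta\nu}2\|v\|\le\frac\nu8\|v\|.\tag{7}$$

Thus a vector that raises an alarm satisfies $v^THv\le-\frac\nu4\|v\|^2$. An inspected vector that does not raise one satisfies

$$v^THv\ge-\tfrac34\nu\|v\|^2.\tag{8}$$

We first show that the two inner loops are well defined.

**Lemma 3.** *After $O(\log(1/\vartheta))$ epochs in expectation, Solve$(b)$ either raises an alarm or returns $y$ with $\|(H+\lambda I)y-b\|\le\vartheta\|b\|$.*

*Proof.* If $S$ raises no alarm, then $S^T(\tilde H(S)+\lambda S)\ge\frac{15}{16}\lambda\|S\|^2$, so

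$$\tfrac{15}{16}\lambda\|S\|\le\|\tilde H(S)+\lambda S\|.\tag{9}$$

In case (B) of Proposition 2, (7) shows that an alarm is raised. In case (A) without an alarm, the right side of (9) is at most $\frac{25}{16}\|c\|+\frac\lambda{32}\|S\|$. Hence $\|S\|\le2\|c\|/\lambda$ and

$$\|c'\|\le\tfrac9{16}\|c\|+\tfrac\lambda{32}\|S\|\le\tfrac58\|c\|.$$

So each trial ends in an alarm or an acceptance with conditional probability at least $1/2$. At most $\lceil\log_{8/5}(2/\vartheta)\rceil$ acceptances are needed.

By (9), every accepted $S$ satisfies $\|S\|\le2\|c\|/\lambda$. The norms of the accepted vectors therefore sum to at most $16\|b\|/(3\lambda)$. By (7), the true final residual is at most $\frac\vartheta2\|b\|+\frac{8\vartheta\nu}{3\lambda}\|b\|\le\vartheta\|b\|$. ∎

**Lemma 4.** *Step 3 of Algorithm 4 calls Solve only for $j\le\frac2\gamma\log(192K^3/\gamma)$.*

*Proof.* Let $M=H+2\nu I$ and $\hat c_j=g+Mz_j$. Let $\Pi$ be the spectral projector of $H$ for the interval $[-\nu,\infty)$.

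Consider an index $j$ at which Solve is called. Then $\|z_j\|<4\|c_j\|/\nu$, and (7) gives

$$\|c_j-\hat c_j\|\le2\vartheta\|c_j\|,\qquad\|g\|\le\|c_j\|+(L+\tfrac{17}8\nu)\|z_j\|\le3K^2\|c_j\|.\tag{10}$$

We also have $c_j^THc_j\le(L+\nu)\|\Pi c_j\|^2-\nu\|c_j\|^2$. With (8), this gives $\|c_j\|\le K\|\Pi c_j\|$. Since $2\vartheta K\le1/2$, it follows that

$$\|c_j\|\le2K\|\Pi\hat c_j\|.\tag{11}$$

If Solve returns $y_j$, then Lemma 3 and (10) give $(H+\lambda I)y_j=\hat c_j+e_j$ with

$$\|e_j\|\le3\vartheta\|c_j\|\le6K\vartheta\|\Pi\hat c_j\|.$$

On the range of $\Pi$, the matrix $B=M(H+\lambda I)^{-1}$ has its eigenvalues in $[\gamma^2,1]$. The vectors $p_j=\Pi(g+Ms_j)$ satisfy $p_{-1}=p_0=\Pi g$ and

$$\Pi\hat c_j=(1+\beta)p_j-\beta p_{j-1},\qquad p_{j+1}=(I-B)\Pi\hat c_j-B\Pi e_j.$$

For an eigenvalue $a$ of $B$, the characteristic polynomial of this recursion is $X^2-(1-a)(1+\beta)X+(1-a)\beta$. Its discriminant is $4(1-a)(\gamma^2-a)/(1+\gamma)^2\le0$. Both roots $X_1,X_2$ therefore have modulus $\sqrt{(1-a)\beta}\le1-\gamma$.

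Put $U_j=\sum_{i=0}^jX_1^iX_2^{j-i}$ and $U_{-1}=0$. In this eigenspace,

$$p_j=\big(U_j-(1-a)\beta U_{j-1}\big)p_0-a\sum_{i<j}U_{j-1-i}\,e_i.$$

Let $q=1-\gamma/2$. Then $|U_j|\le(j+1)q^{2j}$ and $(j+1)q^j\le2/\gamma$, uniformly in $a$. Consequently,

$$\|p_j\|\le\frac4\gamma q^j\|g\|+\sum_{i<j}(j-i)\,q^{2(j-1-i)}\|e_i\|.$$

We claim that $\|p_j\|\le Aq^j$ with $A=8\|g\|/\gamma$. This holds for $j=-1,0$. If it holds below $j$, then $\|\Pi\hat c_i\|\le4Aq^i$ and $\|e_i\|\le24K\vartheta Aq^i$ for $i<j$. Using $\sum_{l\ge0}(l+1)q^l=4/\gamma^2$, we obtain

$$\|p_j\|\le\Big(\frac12+\frac{192K\vartheta}{\gamma^2}\Big)Aq^j=Aq^j.$$

Finally, whenever Solve is called at index $j$, (10) and (11) give $\|g\|\le24K^3Aq^j=192K^3\|g\|q^j/\gamma$. The bound on $j$ follows. ∎

Next we show that every iteration gives a sufficient decrease.

**Lemma 5.** *The next iterate $w^+$ satisfies*

$$f(w)-f(w^+)\ge\frac{\min\{\|\nabla f(w)\|,\|\nabla f(w^+)\|\}^2}{100\,\nu}.$$

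*Proof.* After an alarm, one of the two signs makes the linear Taylor term non-positive. With $t=\nu/(2\rho)$, the decrease is at least

$$\frac{\nu t^2}8-\frac{\rho t^3}6=\frac{\nu^3}{96\rho^2}\ge\frac{\|g\|^2}{96\nu}\ge\frac{\|\nabla f(w)\|^2}{100\nu},$$

where the last step uses (6).

Otherwise $w^+=w+z$, where $z$ satisfies (8). The exit test and (7) give $\|g+Mz\|\le\frac38\nu\|z\|$. Hence $-g^Tz\ge\frac34\nu\|z\|^2$, and so $\rho\|z\|\le\frac43\nu$.

Also $\|g\|\le(L+3\nu)\|z\|\le K^2\nu\|z\|$, so (6) yields $\delta\le\nu\|z\|/8$. Therefore $\|\nabla f(w)+Mz\|\le\nu\|z\|/2$. Taylor's formula now gives

$$f(w^+)-f(w)\le(\nabla f(w)+Mz)^Tz-2\nu\|z\|^2-\tfrac12z^THz+\tfrac\rho6\|z\|^3\le\big(\tfrac12-2+\tfrac38+\tfrac29\big)\nu\|z\|^2,$$

which is at most $-\frac9{10}\nu\|z\|^2$. It also gives

$$\|\nabla f(w^+)\|\le\big(\tfrac12+2+\tfrac23\big)\nu\|z\|.$$

The decrease is thus at least $\|\nabla f(w^+)\|^2/(12\nu)$. ∎

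Let $\vartheta_\varepsilon$ be the value of $\vartheta$ at $\nu=\sqrt{\rho\varepsilon/2}$, and put $\delta_\varepsilon=\vartheta_\varepsilon^2\varepsilon/32$. This tolerance is of order $\varepsilon^{5/2}$ as $\varepsilon\to0$. We can now prove the main result.

**Theorem 6.** *Let Assumptions 1–3 hold, with $P\ge128$, $0\le\delta\le\delta_\varepsilon$ and $\lambda_P$ as in (2). Algorithm 4 stops almost surely, at a point with $\|\nabla f\|\le\varepsilon$. Its positive stepsizes are bounded below by a constant independent of $k$ and $\varepsilon$. Moreover:*

*(i) With $\mu=0$, the expected number of epochs is*

$$\tilde O\bigg(\Big(1+\frac{\sqrt\rho\,\Delta}{\varepsilon^{3/2}}\Big)\Big(1+\frac{\lambda_P^{1/2}}{(\rho\varepsilon)^{1/4}}\Big)\bigg).$$

*(ii) If the PL condition holds with constant $\mu>0$, the expected number of epochs is*

$$\tilde O\bigg(\sqrt{1+\frac{\lambda_P}\mu}\ \Big[\Big(\frac{\rho^2\Delta}{\mu^3}\Big)^{1/4}+\log\Big(2+\frac{L\Delta}{\varepsilon^2}\Big)\Big]\bigg),$$

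*and the hidden factors do not depend on $\varepsilon$.*

*Proof.* The parameter $\vartheta$ increases with $\nu$, so (6) holds whenever $\|g\|>\varepsilon/2$. By Lemma 5 and induction, all iterates lie in $\mathcal L$. At termination, $\|\nabla f\|\le\varepsilon/2+\delta\le\varepsilon$.

Write $G_k=\|\nabla f(w^k)\|$ and $D_k=f(w^k)-f^*$, so that $G_k^2\le2LD_k\le2L\Delta$. Before termination, $G_k\ge\varepsilon/4$ and $\|g\|\le2G_k$. Thus $\nu_k$ and $\lambda_k$ are bounded above, and the stepsize $6/((m-6)\lambda_k)$ is bounded below.

By Lemmas 3 and 4, the conditional expected cost of iteration $k$ is

$$O\Big(\sqrt{1+\lambda_P/\nu_k}\ \log^2\big(2+(L+\lambda_P)/\nu_k\big)\Big)\tag{12}$$

epochs. It remains to bound the number of iterations, which we do on every sample path.

Call $k$ *halving* if $G_{k+1}\le G_k/2$, and *local* if $\nu_k=\mu$. If $k$ is neither, then $\nu_k\le\sqrt{2\rho G_k}$, and Lemma 5 gives

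$$D_k-D_{k+1}\ge\frac{G_k^{3/2}}{600\sqrt\rho}.\tag{13}$$

(i) No iteration is local. By (13), there are $O(\sqrt\rho\Delta\varepsilon^{-3/2})$ non-halving iterations. A run of consecutive halving iterations has length $O(\log(2+\sqrt{L\Delta}/\varepsilon))$. Now apply (12) with $\nu_k\ge\sqrt{\rho\varepsilon/2}$.

(ii) At a local iteration, Lemma 5 and the PL condition give $D_k-D_{k+1}\ge D_{k+1}/50$. Since $D_k\ge\varepsilon^2/(32L)$ before termination, there are $O(\log(2+L\Delta/\varepsilon^2))$ local iterations.

At an iteration that is neither local nor halving, (13) and concavity give

$$D_k^{1/4}-D_{k+1}^{1/4}\ge\frac{D_k-D_{k+1}}{4D_k^{3/4}}\ge\frac{\mu^{3/4}}{2400\sqrt\rho}.$$

So there are $O((\rho^2\Delta/\mu^3)^{1/4})$ of these.

The remaining iterations are halving and have $G_k\ge\mu^2/(2\rho)$. They occur in runs of length $O(\log(2+\rho\sqrt{L\Delta}/\mu^2))$. Now apply (12) with $\nu_k\ge\mu$. ∎

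## 5 Lower bounds for controlled methods

Following [21], we call a controlled method *zero-respecting* if it satisfies two conditions. First, $w^0=0$. Second, every starting point of a cycle, and the output, vanish in each coordinate in which all previously computed gradients vanish.

The method may be randomized and may choose its permutations freely. The class contains every controlled method that stays in the span of the computed gradients. Examples are Algorithm 4, L-BFGS, and both versions of CMA as implemented in [1].

In this section, $\mathsf R$ sets to zero the entries of modulus less than $\delta/\sqrt n$ and leaves the others unchanged. We write $x_{\ge j}=(x_j,x_{j+1},\dots)$, and define $x_{>j}$ similarly.

### 5.1 A chain that is blocked by noise

We start from a chain function, whose coordinates can only be discovered one after another. We then add noise variables that disconnect the undiscovered part whenever they are large. A small stepsize makes little progress along the chain, while a large one triggers the disconnection. Locating the undiscovered part by a smooth function of the tail norm is an idea from [22].

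Let $\Lambda\ge1$, and let

$$G(x)=\sum_{j=1}^J\varphi_j(x_{j-1},x_j)$$

be coercive on $\mathbb R^J$, where $x_0$ is a constant. Assume that each $\varphi_j$ is smooth, that $\nabla\varphi_j(0,0)=0$, and that its derivatives of order $i=1,2,3$ are bounded by $C_1\Lambda^{3-i}$.

We work with variables $(x,z)\in\mathbb R^J\times\mathbb R^P$. The *level* of a run is the largest $j$ for which some computed gradient has had a nonzero $x_j$ entry. Initially it is zero.

**Lemma 7.** *There are components $f_1,\dots,f_P$ and a constant $C_2\ge1$, depending only on $C_1$, with the following properties.*

*(a) The average $f$ is coercive. Each $f_p-f$ is linear, with $\|\xi_p\|\le C_2\Lambda^2\sqrt P$. The gradients are $C_2\Lambda$-Lipschitz and the Hessians are $C_2$-Lipschitz.*

*(b) For $\|z\|\le\Lambda/2$, we have $f=G(x)+V(z)$, where $V$ is $1$-strongly convex on that ball, with minimum $V(0)=0$. For $\|z\|\ge\Lambda/2$, we have $f\ge G(x)+1$ and $\|\nabla f\|\ge1$.*

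*(c) If $0<\delta\le\Lambda^2$, one epoch of a zero-respecting method raises the level by at most $4+2\log_2(C_2\Lambda^2\sqrt n/\delta)$.*

*(d) If $\delta=0$, $\Lambda=1$, and $\partial_2\varphi_j(s,0)=0$ for all $j$ and $|s|\le1/2$, one epoch raises the level by at most $2$.*

*Proof.* Here $C$ denotes constants depending only on $C_1$.

*Construction.* Fix a smooth $\Theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Define

$$k_j(x)=\varphi_j(x_{j-1},x_j)-\varphi_j(x_{j-1},0),\qquad W(x)=\sum_jk_j(x)\,\Theta\big(\|x_{\ge j}\|^2/\Lambda^2\big).$$

We claim that $\|D^iW\|\le C\Lambda^{3-i}$ for $0\le i\le3$. At a given $x$, only the indices $j\ge j_0$ contribute, where $j_0$ is the first index with $\|x_{\ge j_0}\|<\Lambda$.

For $j=j_0$, we have $\|D^ik_j\|\le C\Lambda^{3-i}$. For $j>j_0$, we have

$$|k_j|\le C\Lambda(x_{j-1}^2+x_j^2),\qquad\|\nabla k_j\|\le C\Lambda(|x_{j-1}|+|x_j|).$$

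Each $k_j$ involves only two adjacent coordinates. Hence, for every unit vector $v$ and $0\le i\le3$,

$$\sum_{j\ge j_0}|D^ik_j[v,\dots,v]|\le C\Lambda^{3-i}.$$

The $i$-th derivative of each cutoff is bounded by $C\Lambda^{-i}$, so the product rule proves the claim.

Now put $\chi(z)=\Theta(\|z\|^2/\Lambda^2)$ and $V(z)=C_V\Lambda^2(\sqrt{\Lambda^2+\|z\|^2}-\Lambda)$, and set

$$f(x,z)=G(x)-(1-\chi(z))W(x)+V(z),\qquad f_p=f+a\Big(z_p-\frac1P\sum_iz_i\Big).$$

We have $|W|\le C\Lambda^3$ and $|W|\,\|\nabla\chi\|\le C\Lambda^2$. A sufficiently large constant $C_V$ therefore gives (b).

From now on, fix $C\ge1$ such that

$$\|\nabla_zf\|\le C\Lambda^2,\qquad|\partial_2\varphi_j|\le C\Lambda^2,\qquad\|D^2f\|\le C\Lambda,\qquad\|D^3f\|\le C.$$

Choose $C_2=9C+1$ and $a=C_2\Lambda^2\sqrt P$. This gives (a).

*Blocking.* If $x_{\ge j}=0$, direct differentiation gives

$$\partial_{x_j}f=\chi(z)\,\partial_2\varphi_j(x_{j-1},0),\qquad\partial_{x_i}f=0\quad\text{for }i>j.\tag{14}$$

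By Lipschitz continuity of the gradient, it follows that at every point

$$\|(\nabla_xf)_{\ge j}\|\le C\Lambda^2+C\Lambda\|x_{\ge j}\|,\qquad\|(\nabla_xf)_{>j}\|\le C\Lambda\|x_{\ge j}\|.\tag{15}$$

Call a gradient evaluation a *visit* if it takes place at a point with $\|z\|<\Lambda$. By (14), the level can rise only at visits.

Split the evaluations of an epoch into two consecutive groups of size at most $\lceil P/2\rceil$. In a group that contains a visit, let $t_1\le t_2$ be the first and last visits, and put $i=t_2-t_1\le P/2$.

A sum of $i$ distinct vectors $\xi_p$ has norm $a\sqrt{i(1-i/P)}\ge ai/\sqrt P$. The change in $z$ between the two visits therefore gives

$$2\Lambda\ge\zeta i\,\big(a/\sqrt P-C\Lambda^2-\delta\big)\ge8C\Lambda^2\zeta i.$$

Thus $C\Lambda\,\zeta i\le1/4$, whatever the stepsize and the order.

Let $k$ be the level just before the first visit. For $j>k$, let $m_j$ be the maximum of $\|x_{\ge j}\|$ over the iterates from $t_1$ to $t_2$. Rounding does not increase the modulus of any entry, so (15) gives

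$$m_{k+1}\le\tfrac14(\Lambda+m_{k+1}),\qquad m_{j+1}\le\tfrac14m_j.$$

Hence $m_{k+1}\le\Lambda/3$. In this window, all gradient entries beyond $x_j$ are then at most $C\Lambda^22^{k+1-j}$ in modulus. They are rounded to zero once $j-k-1>\log_2(C\Lambda^2\sqrt n/\delta)$. Adding the contributions of the two groups proves (c).

In case (d), $|x_{k+1}|\le1/3$ throughout the window. By (14) and induction, $x_{\ge k+2}$ and the corresponding gradient entries remain zero. Each group thus raises the level by at most one. ∎

### 5.2 Complexity bounds

Put

$$\underline\lambda=\min\{L,\sqrt{\rho\sigma}\,P^{-1/4}\},\qquad\ell_\delta=\log\Big(2+\frac{\underline\lambda^2\sqrt n}{\rho\delta}\Big).$$

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. Let $P\ge2$ and $L,\rho,\sigma>0$. In each case below there is an instance satisfying Assumptions 1 and 2, with $\|\xi_p\|\le\sigma$ everywhere, on which every zero-respecting controlled method needs the stated number of epochs. The dimension $n$ is polynomial in the parameters.*

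*(i) Let $\delta=0$ and $\varepsilon\le c\min\{\sigma/\sqrt P,\sqrt{L\Delta}\}$. The initial gap is at most $\Delta$, and reaching $\|\nabla f\|\le\varepsilon$ takes at least $cL\Delta\varepsilon^{-2}$ epochs.*

*(ii) Let $0<\delta\le c\underline\lambda^2/\rho$ and $\varepsilon\le c\min\{\underline\lambda^2/\rho,(\rho\Delta^2)^{1/3}\}$. Assumption 4 holds, the initial gap is at most $\Delta$, and reaching $\|\nabla f\|\le\varepsilon$ takes at least $c\,\Delta\underline\lambda^{1/2}\rho^{1/4}\varepsilon^{-7/4}/\ell_\delta$ epochs.*

*(iii) Let $0<\delta\le c\underline\lambda^2/\rho$ and $0<\mu\le c\underline\lambda$. Assumption 4 and the PL condition hold, and the initial gap is at most $\mu^3/\rho^2$. Reducing the gap to $\sqrt{\mu/\underline\lambda}$ times its initial value takes at least $c\sqrt{\underline\lambda/\mu}\,/\ell_\delta$ epochs.*

*Proof.* We use the following facts from [21, Lemmas 1–3]. There is a smooth function $\varphi(s,t)$, with bounded derivatives of each order and $|\varphi|\le12$, that vanishes for $|s|\le1/2$ and has $\varphi(1,0)\le0$. Moreover, $F(y)=\sum_{j=1}^T\varphi(y_{j-1},y_j)$, with $y_0=1$, satisfies

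$$\|\nabla F(y)\|_\infty>1\quad\text{whenever }y_T=0.\tag{16}$$

To make a chain on $\mathbb R^J$ coercive, we add

$$\Gamma(x)=\frac1{20\sqrt J}\sum_j\Big(\sqrt{1+x_j^2}-1\Big),$$

which is non-negative and has $\|\nabla\Gamma\|\le1/20$. We also fix a smooth, even, convex function $\psi$ that equals $t^2/2$ on $[-1,1]$ and has bounded derivatives of orders one to three.

*Scaling.* We replace the components of Lemma 7 by $\alpha\ell f_p(\cdot/\ell)$. This multiplies values by $\alpha\ell$, gradients and $\delta$ by $\alpha$, Hessians by $\alpha/\ell$, and third derivatives by $\alpha/\ell^2$. It maps cycles to cycles.

In (ii) and (iii) we take $\ell=\sqrt{C_2\alpha/\rho}$. All requirements involving $L,\rho,\sigma$ then hold provided that

$$\Lambda\sqrt{C_2\alpha\rho}\le\underline\lambda.\tag{17}$$

Our choices below give equality in (17) up to a factor of $4$. For small $c$, Lemma 7(c) therefore applies, and one epoch raises the level by $O(\ell_\delta)$.

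(i) Take $G=F+\Gamma$, $\Lambda=1$, $\alpha=2\varepsilon$, $\ell=C_2\alpha/L$ and $T=\lfloor\Delta/(12\alpha\ell)\rfloor$. The noise bound holds because $\varepsilon\le c\sigma/\sqrt P$. By (16) and Lemma 7(b), the scaled gradient has norm greater than $\varepsilon$ until the level reaches $T$. By Lemma 7(d), this takes at least $T/2$ epochs.

(ii) We insert a line of $N$ stiff links between consecutive links of $F$. This is a variant of the block chains in [10, 13].

Block $j=1,\dots,T$ has the coordinates $y_j,v_{j,1},\dots,v_{j,N},y_j'$, in this order. Write $y_0'=1$, $v_{j,0}=y_j/\sqrt N$ and $v_{j,N+1}=y_j'/\sqrt N$. Let $\Lambda=M_0N^2$, where $M_0$ is a large absolute constant, and define

$$G_0=\sum_{j=1}^T\bigg[\varphi(y_{j-1}',y_j)+\sum_{i=0}^N\Lambda^3\psi\Big(\frac{v_{j,i+1}-v_{j,i}}\Lambda\Big)\bigg].$$

Then $G=G_0+\Gamma$ satisfies the hypotheses of Lemma 7 with an absolute $C_1$. Its initial gap is at most $12T$.

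We claim that $\|\nabla G_0\|>1/10$ whenever $y_T=0$. Suppose not. Fix $j$ and put $\tau_i=\Lambda^2\psi'((v_{j,i+1}-v_{j,i})/\Lambda)$. The partial derivatives of $G_0$ with respect to $v_{j,i}$, $y_j$ and $y_j'$ are, respectively,

$$\tau_{i-1}-\tau_i,\qquad\partial_2\varphi(y_{j-1}',y_j)-\frac{\tau_0}{\sqrt N},\qquad\partial_1\varphi(y_j',y_{j+1})+\frac{\tau_N}{\sqrt N}.$$

The $\partial_1\varphi$ term is absent for $j=T$.

The first expression gives $|\tau_i-\tau_0|\le\sqrt N/10$. The second then gives $|\tau_i|=O(\sqrt N)$. For large $M_0$ this is less than $\Lambda^2$, so $v_{j,i+1}-v_{j,i}=\tau_i/\Lambda$. Summing over $i$ yields $|y_j'-y_j|=O(1/M_0)$.

Adding the last two expressions gives

$$|\partial_2\varphi(y_{j-1}',y_j)+\partial_1\varphi(y_j',y_{j+1})|\le3/10.$$

Hence $|\partial_jF(y)|\le3/10+O(1/M_0)<1$ for every $j$. This contradicts (16) and proves the claim.

Now take

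$$\alpha=20\varepsilon,\qquad T=\Big\lfloor\frac\Delta{12\alpha\ell}\Big\rfloor,\qquad N=\bigg\lfloor\Big(\frac{\underline\lambda}{M_0\sqrt{C_2\alpha\rho}}\Big)^{1/2}\bigg\rfloor.$$

For small $c$ we have $T\ge2$ and $N\ge1$, and (17) holds. By the claim and Lemma 7(b), the scaled gradient has norm greater than $\varepsilon$ until $y_T$ is discovered. This requires level at least $TN/2$, which gives the stated bound.

(iii) Take $\Lambda=1$, $\alpha=\underline\lambda^2/(C_2\rho)$ and $J=\lfloor\sqrt{\underline\lambda/(C_2\mu)}\rfloor$. For small $c$ we have $J\ge8$. With $x_0=(\mu/\underline\lambda)^{3/2}\le1/J$, let

$$G(x)=\sum_{j=1}^J\big[\psi(x_j-x_{j-1})+J^{-2}\psi(x_j)\big].$$

Before scaling, $f(0)=x_0^2/2$. On the initial level set, Lemma 7(b) gives $\|z\|<1/2$, and all arguments of $\psi$ lie in $[-1,1]$. There $G$ coincides with a $J^{-2}$-strongly convex quadratic that has the same minimum. So the PL condition holds with constant $J^{-2}$.

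After scaling, the PL constant is $\underline\lambda/(C_2J^2)\ge\mu$, and the gap is at most $\alpha\ell x_0^2/2\le\mu^3/\rho^2$.

The point $x_j=x_0(1-j/J)$ shows that $\min G\le x_0^2/J$. Suppose that the level $k$ satisfies $k+1\le J/4$, so that $x_{k+1}=0$. On the initial level set, Cauchy–Schwarz gives

$$f\ge\frac{x_0^2}{2(k+1)}\ge\frac{2x_0^2}J.$$

Outside that set, $f>x_0^2/2\ge2x_0^2/J$ as well. The relative gap is thus at least $2/J>\sqrt{\mu/\underline\lambda}$. The method must therefore reach level $J/8$, which takes $\Omega(J/\ell_\delta)$ epochs. ∎

Under Assumption 4, Theorems 6 and 8 match up to logarithmic factors, in the ranges of Theorem 8(ii) and (iii), whenever $\delta$ is polynomially small and

$$P^{-1/4}\le\frac L{\sqrt{\rho\sigma}}\le P^{1/4}.$$

For fixed positive $L,\rho,\sigma$, this condition holds for all large $P$. Part (i) is matched by gradient descent, which is a controlled method with $\zeta=0$.

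## 6 Conclusions

What outer control can gain from a plain RR epoch depends on second-order regularity. With Lipschitz gradients alone, an epoch is worth one full gradient in the worst case at high accuracy. With a Lipschitz Hessian, it is worth an inexact Newton solve with regularization of order $\lambda_P$. This gives linear convergence under the PL condition with non-vanishing RR stepsizes, and a polynomial gain in $P$ over every full-batch first-order method.

Three limitations remain. The matching lower bounds concern zero-respecting methods with $\delta>0$, and we make no claim of optimality in exact arithmetic. We do not know whether the exponent $1/5$ under Assumption 3 alone is optimal. Finally, the constants in Algorithm 4 were chosen for the proofs, and the method has not been tested numerically.

## 7 Appendix

**Proof of Lemma 1.** Here $C$ denotes absolute constants that do not depend on $c_*$ or $C_*$.

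Let $\mathcal F_s$ be generated by $h_1,\dots,h_s$, and put $d_s=\tilde w_s-w$. Let $I_s$ be the indicator of the event $\{s<\tau,\ E_{s+1}<3/(2\lambda)\}$. It is $\mathcal F_s$-measurable. At the times covered by the lemma, $\Xi_t$ equals

$$\hat\Xi_t=\frac\eta r\sum_{s<t}I_s\theta^sa_s.$$

By Markov's inequality, it suffices to prove that $\mathbb E\max_{t\le m}\|\hat\Xi_t\|\le1/32$.

The definition of $I_s$ gives $\sum_sI_s\|u_s\|^2\le m/4$. Also $\theta^{-m}\le1000$, since $m\ge48$. Hence, on every sample path,

$$\sum_{s<m}I_s\|d_s\|^2\le mR^2,\qquad R=500r.\tag{18}$$

Write $a_s=\xi_{h_{s+1}}(\tilde w_s)+a_s'$. By (3) and Assumption 3, $\|a_s'\|\le2\nu^2/\rho+\frac\rho2\|d_s\|^2$. Therefore

$$\frac1m\sum_sI_s\|a_s'\|\le\frac{2\nu^2}\rho+\frac{\rho R^2}2.\tag{19}$$

Given $\mathcal F_s$, the index $h_{s+1}$ is uniform over at least $P/2$ unused indices. Each $\xi_p$ is $2L$-Lipschitz, and $\sum_p\xi_p=0$. The conditional second moment of $\xi_{h_{s+1}}(\tilde w_s)$ is thus at most $2(\sigma+2L\|d_s\|)^2$, and its conditional mean is

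$$\bar\xi_s=-\frac1{P-s}\sum_{i\le s}\xi_{h_i}(\tilde w_s).$$

Doob's inequality and (18) give

$$\frac1m\,\mathbb E\max_t\Big\|\sum_{s<t}I_s\theta^s\big(\xi_{h_{s+1}}(\tilde w_s)-\bar\xi_s\big)\Big\|\le\frac{2\sqrt2\,(\sigma+2LR)}{\sqrt m}.\tag{20}$$

It remains to bound the conditional means. Sampling without replacement gives $\mathbb E\|\sum_{i\le s}\xi_{h_i}(w)\|^2\le s\sigma^2$. Moving the argument from $w$ to $\tilde w_s$ changes this sum by at most $2Ls\|d_s\|$. Hence

$$\frac1m\,\mathbb E\sum_sI_s\|\bar\xi_s\|\le\frac\sigma{\sqrt m}+\frac{4LmR}P.\tag{21}$$

Under Assumption 4, the change is also at most $\|Z_s\|\|d_s\|+s\rho\|d_s\|^2$, where

$$Z_s=\sum_{i\le s}\big(\nabla^2f_{h_i}(w)-H\big).$$

The summands are sampled from a centered family of symmetric matrices of norm at most $2L$. For sampling with replacement, the matrix Hoeffding inequality [23, Theorem 1.3] gives

$$\Pr(\|Z_s\|\ge t)\le2n\exp\big(-t^2/(32sL^2)\big),$$

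and so $\mathbb E\|Z_s\|^2\le CsL^2\log(2n)$. Sampling without replacement does not increase the expectation of a convex function of the sum [24], so this moment bound holds here too. By Cauchy–Schwarz and (18),

$$\frac1m\,\mathbb E\sum_sI_s\|\bar\xi_s\|\le\frac\sigma{\sqrt m}+CLR\sqrt{\frac{\log(2n)}m}+\rho R^2.\tag{22}$$

Combine (19) and (20) with (21) in the first case of (2), and with (22) in the second. By the choice of $m$, the terms linear in $R$ total at most $C\lambda_Pr$, and $\rho\sigma/\sqrt m\le2\lambda_P^2$. Since $\eta m=6/\lambda$ and $r=c_*\lambda/\rho$, we obtain

$$\mathbb E\max_t\|\hat\Xi_t\|\le\frac C{\lambda r}\Big(\frac{\nu^2+\lambda_P^2}\rho+\rho r^2+\lambda_Pr\Big)\le C\Big(\frac1{c_*C_*^2}+c_*+\frac1{C_*}\Big).$$

Choosing first $c_*$ small and then $C_*\ge48$ large makes the right side at most $1/32$. ∎
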